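# Improving the Fast Reciprocal General Root Algorithm by Multiplying Inside the Bit Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Reciprocal General Root algorithm approximates $x^{-a/b}$ by an affine operation on the bit pattern of $x$, followed by a polynomial refinement. Day (2023) determined its optimal constants in exact arithmetic. We obtain smaller errors, in the same model, by splitting the affine operation into stages separated by multiplications by constants. For all coprime $(a,b)\ne(1,1)$ and every polynomial degree, we construct such a chain with $a+b-2$ multiplications which beats Day's optimum, and prove it optimal among chains satisfying an explicit weight bound. We also show that, in the absence of fused multiply-add, a strict improvement is possible with no extra floating point operation and one extra integer addition. For the reciprocal square root with linear refinement, a reordering of the usual seven arithmetic instructions lowers the single-precision peak relative error from $6.502\times10^{-4}$ to below $1.015\times10^{-4}$, for all finite arguments $x\ge2^{-125}$.

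## 1 Introduction

The bits of a positive floating point number, read as an integer, approximate its logarithm. A shift and a subtraction therefore give a rough value of $x^{-1/2}$, which four multiplications and one more subtraction can refine. This is the Fast Reciprocal Square Root (FRSR) algorithm. Day [2023] extended it to every exponent $-a/b$ and every degree of refinement polynomial, and found the best constants in each case.

Further progress needs a change in the algorithm. The rough value is a piecewise linear function of $x$, and its accuracy is limited by the positions of its corners, some of which are fixed at the powers of two. We show that a multiplication placed *between* two integer operations moves corners. The multiplication can be paid for by making the polynomial monic.

This gives three results in exact arithmetic, for coprime $(a,b)\ne(1,1)$.

- Theorem 1 gives optimal constants for a class of algorithms, the *light chains*, which contains Day's. The optimum is strictly better than his in every degree. For the FRSR it needs one extra multiplication, and its error in degree $n$ is at most $1.04\times0.352^{n+1}$ times his.
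- Theorem 2 beats Day's optimum in every degree with the same floating point operation count and one more integer addition.
- Theorem 3 finds the best constants for a reordering of the seven FRSR instructions. The error falls by a factor of more than $6.4$.

Operation counts assume Horner's rule and no fused multiply-add (FMA), and treat reinterpretation of bits as free. Rounding errors are analysed for the seven-instruction code only.

## 2 Related Work

The piecewise linear logarithm goes back to Mitchell [1962]. Blinn [1997] described its use for powers of floating point numbers, including the square root by a shift and the reciprocal by a subtraction, the two steps composed in our FRSR code. Lomont [2003] optimised the "magic constant" of the *Quake III* code. Pizer [2008] and Kadlec [2010] also tuned the refinement coefficients, and Walczyk et al. [2021] derived the theoretical optimum, $6.5007\times10^{-4}$.

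The closest work is Day [2023], whose single-precision code attains $6.501791\times10^{-4}$. We use his model, his reduction of the problem to a ratio $\rho$, and his observation that a monic polynomial saves a multiplication.

Moroz et al. [2021] take another route: they test the argument and switch between sets of constants. They reach about 13.7 bits after one iteration. This is slightly more accurate than our seven-instruction code, but it needs the test and the selection in addition. The algorithms here use no branches or tables.

Cancelling the corners of a piecewise linear map by composition is a familiar device in the theory of Thompson's groups; see Cannon et al. [1996]. We know of no earlier use of it in this problem.

## 3 Standard algorithm

Throughout, $a,b$ are coprime positive integers and
$$\alpha=\min(a,b),\qquad\beta=\max(a,b),\qquad\gamma=a+b.$$
For $x>0$ put
$$E(x)=\lfloor\log_2x\rfloor,\qquad m(x)=2^{-E(x)}x,\qquad L(x)=E(x)+m(x)-1.$$
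The *pseudolog* $L$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Up to scale and bias, it is the bit pattern of $x$. Day's algorithm computes the coarse approximation
$$y=L^{-1}\Big(\frac{c-aL(x)}b\Big)\tag{1}$$
and returns $y\,p(z)$, where $z=x^ay^b$ and $p$ has degree $n$. The relative error is $1-z^{1/b}p(z)$, however $y$ was obtained. We use two results from Day [2023, Sections 4–5].

**(D1)** If $z$ ranges over $[z_{\min},z_{\max}]$, the least possible peak error is a strictly increasing function $\epsilon_n(\rho)$ of $\rho=z_{\max}/z_{\min}$. It is attained by a unique *minimax polynomial* $p$. The error equioscillates at $n+2$ points, $n$ of which are zeros of $p+bzp'$. In particular, $p$ has degree exactly $n$.

**(D2)** For (1), $\rho$ depends only on the fractional part of $c$, and Day's Algorithm 3 finds a value minimising it. The minimum, which we call $\rho_D$, is symmetric in $a$ and $b$. For $(a,b)=(1,2)$ the optimal fractional part is $\frac12$ and $\rho_D=\frac98$.

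The error to be beaten is thus $\epsilon_n(\rho_D)$.

## 4 Analysis and Generalisation

### 4.1 Chains

A *chain with $k$ multiplications* computes $y=v_k$ from $w_0=x$ by
$$v_i=L^{-1}\big(c_i+\sigma_iL(w_i)\big)\quad(0\le i\le k),\qquad w_i=\lambda_iv_{i-1}\quad(1\le i\le k).$$
Here the $c_i$ are real, the $\lambda_i$ are positive, and the $\sigma_i$ are rational with product $-a/b$. The refinement is unchanged, and $z_{\min},z_{\max}$ denote the infimum and supremum of $z$. The case $k=0$ is (1). A stage with $\sigma_i=\pm1$ costs one integer addition or subtraction.

Since $L(x)-\log_2x$ is bounded, $w_i$ and $v_{i-1}$ are within constant factors of $x^{\nu_i}$, where $\nu_i=\sigma_0\cdots\sigma_{i-1}$. Define the *weight* of the chain as
$$W=|\nu_1|+\dots+|\nu_k|,$$
and call the chain *light* if $W<\gamma/b$. Light chains include (1), all chains with one multiplication and $|\nu_1|\le1$, and all chains with fewer than $\gamma$ multiplications and every $|\nu_i|=1/b$.

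The inverse function of a chain for $(a,b)$ is a chain for $(b,a)$. It has the same values of $z$ and weight $bW/a$, so it is light if the original is. In constructing chains for $(a,b)\neq(1,1)$ we may therefore assume $a<b$.

Away from its corners, a stage has derivative
$$\frac{dv_i}{dw_i}=\sigma_i\,2^{E(v_i)-E(w_i)}.\tag{2}$$

### 4.2 A lower bound for $\rho$

Consider a light chain. By (2), $y'=-S2^{-j}$ for a constant $S>0$, where
$$j=E(x)-E(y)+\sum_{i=1}^k\big(E(w_i)-E(v_{i-1})\big).$$
The term $E(x)-E(y)$ is non-decreasing in $x$. Of $E(w_i)$ and $-E(v_{i-1})$, one is non-decreasing, and the other has $|\nu_i|T+O(1)$ jumps on $[1,2^T]$. So $j$ decreases at no more than $WT+O(1)$ points of that interval.

Now parametrise the graph of $y$ by
$$\tau=\log_2\frac{bSx}{ay}.$$
This is strictly increasing in $x$ and grows by $\gamma T/b+O(1)$ on $[1,2^T]$. As $W<\gamma/b$, there is an integer $q$ such that $j$ is non-decreasing for $q<\tau<q+1$.

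Put $\omega=-xy'/y=(a/b)2^{\tau-j}$. Then
$$\frac{d\ln z}{d\tau}=\frac{a-b\omega}{1+\omega}\ln2=\Phi'(\tau-j),\qquad\text{where}\quad\Phi(u)=au\ln2-\gamma\ln\frac{b+a2^u}{\gamma}.\tag{3}$$
The function $\Phi$ is strictly concave, with maximum $\Phi(0)=0$.

Choose $u\in[0,1]$ so that $j\le q$ on $(q,q+u)$ and $j\ge q+1$ on $(q+u,q+1)$. On the first interval the derivative (3) is at most $\Phi'(\tau-q)$, so $\ln z$ falls by at least $-\Phi(u)$. On the second it is at least $\Phi'(\tau-q-1)$, so $\ln z$ rises by at least $-\Phi(u-1)$. Hence
$$\ln\rho\ge\max\big(-\Phi(u),-\Phi(u-1)\big)\ge-\Phi(u_0),$$
where $u_0\in(0,1)$ is the unique real solution of $\Phi(u_0)=\Phi(u_0-1)$.

Write $A=2^{a/\gamma}$ and $B=2^{b/\gamma}$, so that $AB=2$. Solving for $u_0$ gives
$$2^{u_0}=\frac{bB(A-1)}{a(B-1)},\qquad b+a2^{u_0}=\frac b{B-1}.$$
Every light chain therefore satisfies
$$\rho\ \ge\ \rho_*:=\frac{a^ab^b\,2^{-ab/\gamma}}{\gamma^\gamma\,(A-1)^a\,(B-1)^b}.\tag{4}$$

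### 4.3 A polygon attaining the bound

Let $y_*(x)$ be the piecewise linear function with vertices
$$(B^i,\ A^{-i-1}),\qquad i\in\mathbb Z.$$
Its slope halves at each vertex, so (3) applies to it. At every vertex $z=2^{-ab/\gamma}$, and along every edge $\tau$ increases by $1$. By the uniqueness of $u_0$, the quantity $\tau-j$ runs over $[u_0-1,u_0]$ on each edge. Thus
$$z_{\min}=2^{-ab/\gamma},\qquad z_{\max}=\rho_*z_{\min}.\tag{5}$$

At a fraction $\theta$ of the way along an edge,
$$z/z_{\min}=(1-\theta+\theta B)^a(1-\theta+\theta/A)^b.$$
We apply to each factor the inequality $\ln(1-\theta+\theta e^h)\le\theta h+h^2/8$ of Hoeffding [1963], valid for $\theta\in[0,1]$ and real $h$. The linear terms cancel, leaving
$$\ln\rho_*\le\frac{(\ln2)^2}8\cdot\frac{ab}\gamma<0.0601\,\frac{ab}\gamma.\tag{6}$$

### 4.4 Computing the polygon by a chain

Assume $a<b$ and let $k=\gamma-2$. Let $\xi_1,\dots,\xi_{k-1}$ list the $k-1$ numbers
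$$2^i\quad(2\le i\le b-1),\qquad y_*^{-1}(2^{-i})\quad(1\le i\le a-1).\tag{7}$$
Start with $v_0=L^{-1}((L(x)-1)/b)$. For $1\le i<k$ take $\sigma_i=1$, and choose $\lambda_i$ and then $c_i$ so that
$$w_i(B^{i+1})=1,\qquad v_i(\xi_i)=1.$$
Here each intermediate quantity is regarded as a function of $x$. Finally, define
$$w(x)=L^{-1}\Big(\frac{L(A^{-2})-L(y_*(x))}a\Big),\qquad\text{so that}\quad w(B)=1.$$
We shall show that $w$ is a constant multiple of $v_{k-1}$.

All these functions $v_i,w_i,w$ are increasing, and they double when $x$ is multiplied by $2^b$. Identify $x$ with $2^bx$. The exponent $E$ of each function then jumps at exactly one point, represented by the $x$ at which the function equals $1$.

For a piecewise linear $f$, let $J(f)$ be the formal sum of the jumps of $\log_2|f'|$, with $[x]$ denoting a jump of $+1$ at $x$. Coincident jumps are added. By (2),
$$J(v_0)=[2]-\sum_{i=0}^{b-1}[2^i],\qquad J(v_i)=J(v_{i-1})+[\xi_i]-[B^{i+1}].$$
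Summing, and using (7),
$$J(v_{k-1})=-[1]+\sum_{i=1}^{a-1}\big[y_*^{-1}(2^{-i})\big]-\sum_{i=2}^{\gamma-2}[B^i].$$
Applying (2) to the definition of $w$ gives
$$J(w)=-\sum_{i=-1}^{\gamma-2}[B^i]+[B]+\sum_{i=0}^{a-1}\big[y_*^{-1}(2^{-i})\big].$$
Since $y_*^{-1}(1)=B^{-1}$, the two sums agree. Hence $w'/v_{k-1}'$ is constant. Both functions tend to $0$ with $x$, so $w=\lambda_kv_{k-1}$ with $\lambda_k=1/v_{k-1}(B)$.

A last stage with $\sigma_k=-a$ and $c_k=L(A^{-2})$ now returns exactly $y_*$. The chain has weight $(\gamma-2)/b$, so it is light.

## 5 Main result

Algorithm 1 collects the construction for $a<b$. For $a>b$, construct the chain for $(b,a)$, invert it, and then apply steps 5 and 6.

> **Algorithm 1: Determine constants for the optimal light chain**
>
> 1. Set $\gamma=a+b$, $k=\gamma-2$, $A=2^{a/\gamma}$, $B=2^{b/\gamma}$, and form the list (7).
> 2. Set $\sigma_0=1/b$ and $c_0=-1/b$.
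> 3. For $i=1,\dots,k-1$, set $\sigma_i=1$, $\ \lambda_i=1/v_{i-1}(B^{i+1})$, $\ c_i=-L(\lambda_iv_{i-1}(\xi_i))$.
> 4. Set $\sigma_k=-a$, $\ \lambda_k=1/v_{k-1}(B)$, $\ c_k=L(A^{-2})$.
> 5. Set $z_{\min}=2^{-ab/\gamma}$ and $z_{\max}=\rho_*z_{\min}$, with $\rho_*$ as in (4).
> 6. Let $p$ be the degree-$n$ minimax polynomial for $z^{-1/b}$ on $[z_{\min},z_{\max}]$.

**Theorem 1.** *Let $(a,b)\ne(1,1)$ be coprime, let $n\ge0$, and assume exact arithmetic. Algorithm 1 gives a light chain with $a+b-2$ multiplications whose refined peak relative error on $(0,\infty)$ is $\epsilon_n(\rho_*)$. No light chain with a polynomial of degree at most $n$ does better. Moreover,*
$$\epsilon_n(\rho_*)<\epsilon_n(\rho_D),\qquad\ln\rho_*<0.0601\,\frac{ab}{a+b},\qquad\ln\rho_D>0.0596\,(a+b)-0.161.$$
*For $(a,b)=(1,2)$ the chain is also optimal among all chains with one multiplication, light or not, and*
$$\epsilon_n(\rho_*)\le1.04\times0.352^{n+1}\,\epsilon_n(\rho_D).$$

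*Proof.* Optimality follows from (D1), (4), (5) and Section 4.4. Theorem 2 below, proved independently, supplies a light chain with $\rho<\rho_D$. Hence $\rho_*<\rho_D$, and (D1) gives the strict inequality. The two logarithmic bounds are (6) and Appendix B(iii). For $(1,2)$ we have $\rho_*=1.04063\ldots$ and $\rho_D=9/8$, and the last claims follow from Appendices C and A. ∎

For $a=1$, the theorem shows that $\rho_D$ grows exponentially with $b$, whereas $\rho_*<1.062$ for all $b$. In the excluded case $a=b=1$, formula (4) gives $(3+2\sqrt2)/(4\sqrt2)$, which is Day's ratio. His reciprocal algorithm is therefore already optimal among light chains.

## 6 Paying for a multiplication with a monic polynomial

A leading coefficient of $\pm1$ saves one multiplication in evaluating $y\,p(z)$. We now spend it in a chain. Assume $a<b$, and consider
$$v=L^{-1}\Big(\frac{c-aL(x)}b\Big),\qquad w=\lambda v,\qquad y=L^{-1}\big(\delta+L(w)\big).\tag{8}$$
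This chain has weight $a/b$, so it is light. Both it and its inverse cost one multiplication and one integer addition more than the corresponding standard approximation.

Let $p_n\ne0$ be the leading coefficient of the minimax polynomial on $[z_{\min},z_{\max}]$, and put
$$G=|p_n|^{-1/(n+1/b)}.$$
Uniqueness of the minimax polynomial makes $G$ continuous in the endpoints. Scaling the interval by $\kappa$ replaces $p(z)$ by $\kappa^{-1/b}p(z/\kappa)$, and so scales $G$ by $\kappa$. We need to reduce $\rho$ while arranging that $G=1$.

### 6.1 A strict improvement

Take $c$ optimal as in (D2), and write $z_0=x^av^b$. Both $z_0$ and $z$ are invariant under $x\mapsto2^bx$, so we may regard them as functions on a circle. We have $z=\lambda^b(y/w)^bz_0$, where $|\ln(y/w)|\le|\delta|$ everywhere, and
$$y/w=1+\delta/m(w)\qquad\text{whenever}\quad1\le m(w)+\delta\le2.\tag{9}$$

By Appendix B, $m(v)=1$ at every global minimum of $z_0$. At every global maximum, $m(v)\in\{m_1,m_2\}$, where
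$$1<m_1\le m_2<2,\qquad m_2/m_1\le2^{1/\gamma}.$$

For $\delta=0$, $G$ is proportional to $\lambda^b$. Let $\bar\lambda$ be the value giving $G=1$, and put $\mu=m(\bar\lambda)$. We claim that $c$ can be chosen so that
$$1<\mu<2/m_2\qquad\text{or}\qquad2/m_1<\mu<2.\tag{10}$$
Replacing $c$ by $c+1$ doubles both extreme values of $z_0$ and preserves $m_1,m_2$. It therefore multiplies $\bar\lambda$ by $2^{-1/b}$. This gives $b$ values of $\mu$, with successive ratios $2^{1/b}>2^{1/\gamma}$. At most one lies in $[2/m_2,2/m_1]$ and at most one equals $1$, which proves the claim for $b\ge3$. For $b=2$ we have $m_1=m_2=\frac32$. The excluded values are then $1$ and $\frac43$, whose ratio is not $\sqrt2$, so the claim holds again.

At $\lambda=\bar\lambda$ we have $m(w)=\mu$ at the minima of $z_0$. At the maxima, $m(w)$ lies in $(\mu,2)$ in the first case of (10), and in $(1,\mu)$ in the second. Choose $\bar m$ strictly separating $\mu$ from the values at the maxima. Take $\delta>0$ in the first case and $\delta<0$ in the second.

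By (9), there are neighbourhoods of the minima and of the maxima, and a closed interval $\Lambda$ with $\bar\lambda$ in its interior, such that for $\lambda\in\Lambda$ and small $|\delta|$,
$$y/w>1+\delta/\bar m\ \text{ near the minima},\qquad y/w<1+\delta/\bar m\ \text{ near the maxima}.$$
Since $y/w\to1$ uniformly as $\delta\to0$, the minimum and maximum of $z$ are attained in these respective neighbourhoods when $|\delta|$ is small. Hence $\rho<\rho_D$ for all $\lambda\in\Lambda$.

For small $|\delta|$, $G-1$ still has opposite signs at the ends of $\Lambda$. So some $\lambda\in\Lambda$ gives $G=1$.

### 6.2 A quantitative improvement

Now take $\lambda=\frac{40}{37}$ and $\delta=\frac4{37}$ in (8). As a function of $Y=L(v)$, the quantity $h(Y)=y/\lambda$ satisfies $h(Y+1)=2h(Y)$. On $[0,1]$ it is the polygon through
$$(0,\,1.1),\quad(0.75,\,1.85),\quad(0.85,\,2.05),\quad(1,\,2.2).$$
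The periodic function $\psi(Y)=\ln h(Y)-Y\ln2$ is concave on the first edge, with its maximum where $h=1/\ln2$. It is monotonic on each of the other two edges. Evaluating it at that maximum and at the vertices gives
$$0.09531<\psi<0.12898.$$

With $\eta$ as in Appendix B, so that $0\le\eta<0.0597$, we have
$$\ln z=a\,\eta(L(x))+b\,\psi(Y)+c\ln2+b\ln\lambda.$$
Thus $\ln\rho<0.0597a+0.0337b$ for every $c$. Also, $G$ is continuous in $c$ and is multiplied by $2^b$ when $c$ increases by $b$. So some $c$ gives $G=1$.

Taking the better of the two constructions proves the following.

**Theorem 2.** *Let $(a,b)\ne(1,1)$ be coprime, let $n\ge0$, and assume exact arithmetic. There is a light chain whose degree-$n$ minimax polynomial has leading coefficient $\pm1$, with*
$$\rho<\rho_D\qquad\text{and}\qquad\ln\rho<0.0597\,\alpha+0.0337\,\beta.$$
*Its refined error is strictly below Day's optimum. Without FMA, it uses the same numbers of floating point multiplications and additions as his algorithm with a general degree-$n$ polynomial, and one more integer addition.*

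For $a>b$ the construction is applied to the inverse chain. This is legitimate because it used only the continuity and homogeneity of $G$. We do not claim that the constants of Theorem 2 are optimal.

## 7 Analytic solution of the linear FRSR case

For $(a,b,n)=(1,2,1)$ the extra integer addition is unnecessary, because the odd exponent bias makes a bare shift supply $c_0\equiv-\frac12\pmod1$. We therefore optimise $\lambda>0$, $c_1$ and $p_0$ in
$$w=\lambda L^{-1}\Big(\frac{L(x)-1}2\Big),\qquad y=L^{-1}\big(c_1-L(w)\big),\qquad\tilde y=y\,(p_0-xy^2).\tag{11}$$

### 7.1 The extrema of $z$

Since $y(4x)=y(x)/2$, it suffices to consider $1\le x\le4$. There $w=\ell(x+2)$ with $\ell=\lambda/4$. Doubling $\lambda$ and adding $1$ to $c_1$ leaves $y$ unchanged, so we may write
$$\ell=\frac1{s^2+2},\qquad1\le s<2.$$
By (2), the slope of $y$ halves at $x=1$, at $x=s^2$, and at the point $\hat x\in[1,4)$ where $y$ is a power of two. There are no other corners in a period, so $y$ is convex.

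Call the constants *regular* if $y(\hat x)=\frac12$ and $s^2\le\hat x$. With $d=c_1+4$, the three pieces of $y$ are then, in order,
$$\frac d2-w,\qquad\frac{d-1-w}2,\qquad\frac{d-w}4.\tag{12}$$
The maxima of $xy^2$ on these three lines, in the positive quadrant, are
$$M_1=\frac{(d-4\ell)^3}{54\ell},\qquad M_2=\frac{(d-1-2\ell)^3}{27\ell},\qquad M_3=\frac{(d-2\ell)^3}{108\ell}.\tag{13}$$
By convexity each line lies on or below the graph of $y$, so $z_{\max}=\max_iM_i$. Since $\ln z$ is concave on each piece, $z_{\min}$ is attained at a corner.

### 7.2 Choosing the constants

For $1<r\le2^{1/3}$ take $s=r$ and $d=2+2(r+1)\ell$. These constants are regular, with $\hat x=2r$. The corner values satisfy
$$z(1)=z(r^2)=\ell^2(r^2+r)^2,\qquad z(2r)-z(1)=\tfrac12r\ell^2(2-r)(2-r^3)\ge0.$$
The ratios
$$\frac{M_1}{M_3}=2\Big(\frac{r^2+r+1}{r^2+r+2}\Big)^3,\qquad\frac{M_2}{M_3}=\frac12\Big(\frac{r^2+2r+2}{r^2+r+2}\Big)^3$$
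increase with $r$ in this range and equal $1$ at $r=2^{1/3}$. So $z$ ranges over $[z_-,z_+]$, where
$$z_-=\frac{(r^2+r)^2}{(r^2+2)^2},\qquad z_+=\frac{2(r^2+r+2)^3}{27(r^2+2)^2}.$$

Set $p_0=z_-+\sqrt{z_-z_+}+z_+$ and $g(z)=\sqrt z\,(p_0-z)$, so that the relative error is $1-g(z)$. The concave function $g$ has maximum $U$ inside the interval and value $V$ at both ends, where
$$U=2(p_0/3)^{3/2},\qquad V=\sqrt{z_-z_+}\,\big(\sqrt{z_-}+\sqrt{z_+}\big).$$
Substitution gives the following values.

| $r$ | $U+V-2$ | $(U-V)/(U+V)$ |
|---|---|---|
| $1.23844$ | $-2.9\times10^{-5}$ | $1.0114\times10^{-4}$ |
| $1.23846$ | $+2.7\times10^{-5}$ | $1.0112\times10^{-4}$ |

Fix $r$ between these two values with $U+V=2$; numerically, $r\approx1.2384504$. The peak error is then $\epsilon=U-1=1-V$.

For any $r$ in our range, equioscillation shows that $(U-V)/(U+V)=\epsilon_1(z_+/z_-)$. The ratio $z_+/z_-$ decreases with $r$, so $\epsilon$ lies between the two quantities in the last column.

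### 7.3 Optimality

Keep $r,z_\pm,p_0,g$ fixed. Suppose that other constants $s,d,\hat p_0$ give a peak error below $\epsilon$, and put $\hat g(z)=\sqrt z\,(\hat p_0-z)$. By (4), their range of $z$ has ratio greater than $1.04$.

This range must contain the maximum point $\hat p_0/3$ of $\hat g$. Otherwise, since $\ln\hat g$ is concave in $\ln z$, the ratio of the least to the greatest value of $\hat g$ on the range would be at most
$$\max_{u\in\{1.04,\ 1/1.04\}}\tfrac12\sqrt u\,(3-u)<0.9995<\frac{1-\epsilon}{1+\epsilon}.$$
It follows that $2(\hat p_0/3)^{3/2}<U$, so $\hat p_0<p_0$. Then $g>\hat g>V$ on the range, which must therefore lie inside $(z_-,z_+)\subset(0.615,\,0.645)$.

In particular, $y=\frac12$ at a point $\hat x=4z(\hat x)\in(2.4,\,2.6)$. If $s^2>\hat x$, then $y$ is linear on $[1,\,2.4]$, and
$$z(1.7)\ge1.7\Big(\frac{1+2.4^{-1/2}}2\Big)^2z_->1.15\,z_->z_+,$$
which is impossible. So the constants are regular.

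Put $\zeta=\sqrt{z_-}<0.785$. By (12), the inequalities $z(1)>z_-$ and $z(s^2)>z_-$ read $d>6\ell+2\zeta$ and $d>2+2\zeta/s$. Hence $M_3$ exceeds both
$$F_1(s)=\frac{2(2\ell+\zeta)^3}{27\ell}\qquad\text{and}\qquad F_2(s)=\frac{2(1-\ell+\zeta/s)^3}{27\ell},$$
where $\ell=1/(s^2+2)$. Note that $F_1(r)=F_2(r)=z_+$.

The function $F_1$ increases with $\ell$ when $\ell>\zeta/4$. For $s\le r$ we have $\ell>0.28$, so $F_1(s)\ge z_+$.

The derivative $F_2'(s)$ has the sign of
$$\frac{2s^3}{s^2+2}\cdot\frac{s^2+4}{s^2+6}-\zeta.$$
Both factors increase with $s$, and their product exceeds $0.788$ at $s=1.238$. So $F_2(s)\ge z_+$ for $s\ge r$.

In either case $M_3>z_+$, a contradiction. This proves the following.

**Theorem 3.** *In exact arithmetic, the constants of Section 7.2 minimise the peak relative error of (11) over all $\lambda>0$ and real $c_1,p_0$. The minimum lies between $1.011\times10^{-4}$ and $1.012\times10^{-4}$.*

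## 8 Implementation details

### 8.1 The magic constant

Rounded to seven figures, the constants are
$$\lambda=1.131939,\qquad c_1=-0.7331054,\qquad p_0=1.890009.\tag{14}$$
A positive normal single-precision number has bit pattern $2^{23}(L(x)+127)$. For $x\ge2^{-125}$, halving this gives the pattern of the normal number $2^{-63}L^{-1}((L(x)-1)/2)$, apart from the discarded bit. The magic constant is therefore $2^{23}(c_1+191)$, which rounds to `0x5F22299A`.

**Listing 1:** $x^{-1/2}$ with a chain and a degree-1 monic, $\epsilon<1.015\times10^{-4}$ for $x\ge2^{-125}$

```c
float FRSR_Chain(float x)
{
  uint32_t V = *(uint32_t *)&x >> 1;
  float w = *(float *)&V * 1.131939f;
  uint32_t Y = 0x5F22299A - *(uint32_t *)&w;
  float y = *(float *)&Y;
  return y * (1.890009f - x*y*y);
}
```

### 8.2 Rounding error

Assume rounding to nearest, let $x\ge2^{-125}$ be finite, and put $\mathbf u=2^{-24}$. All floating point intermediates are normal.

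The constants (14) are regular. To seven places, (12) gives corner values of $z$ equal to $0.6154293$, $0.6154293$ and $0.6192252$, and (13) gives maxima $0.6368098$, $0.6440636$ and $0.6446899$.

The discarded bit, the rounding of $\lambda$ and the first multiplication together change $\ln w$ by less than $3.1\mathbf u$. Rounding the magic constant changes $c_1$ by less than $0.4\mathbf u$. Since $1\le dL(x)/d\ln x\le2$, the computed $y$ differs from the exact one by less than $7\mathbf u$ in logarithm. For the computed $y$, therefore,
$$0.615428<xy^2<0.644691.$$
On this interval $\sqrt z\,(1.890009-z)$ lies between $0.9998988$ and $1.0001012$.

In the last line of the listing, the two roundings in $xy^2$ change the result by a relative amount below $1.1\mathbf u$. Rounding $p_0$ contributes less than $0.85\mathbf u$, and the subtraction and final product contribute at most $\mathbf u$ each. The total relative error is below
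$$1.012\times10^{-4}+4\mathbf u<1.015\times10^{-4}.$$

## 9 Results

Each code in the first table uses one shift, one integer subtraction, four floating point multiplications and one floating point subtraction. The first three errors are measurements reported by Day [2023] for all positive normal arguments. The last is the bound proved above, which excludes the lowest normal binade.

| Code | Peak relative error |
|---|---|
| *Quake III* | $1.752339\times10^{-3}$ |
| Kadlec [2010] | $6.501967\times10^{-4}$ |
| Day [2023] | $6.501791\times10^{-4}$ |
| Listing 1 | $<1.015\times10^{-4}$ |

We report no machine tests or timings. Listing 1 reinterprets bits two more times than the other codes, which may have a cost on some processors. Where FMA is available, a monic polynomial also saves no instruction.

The second table compares Day's optimum with Theorem 1 in exact arithmetic. Here the chains cost $k$ extra multiplications and up to $k$ extra integer stages. At low degree, raising the degree may be a better use of those operations.

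| Function | $k$ | $\rho_D$ | $\rho_*$ | $\epsilon_1(\rho_D)$ | $\epsilon_1(\rho_*)$ |
|---|---|---|---|---|---|
| $x^{-1/2}$ | 1 | 1.125 | 1.041 | $6.5\times10^{-4}$ | $7.4\times10^{-5}$ |
| $x^{-1/3}$ | 2 | 1.185 | 1.046 | $8.0\times10^{-4}$ | $5.6\times10^{-5}$ |
| $x^{-2/3}$ | 3 | 1.230 | 1.074 | $1.2\times10^{-3}$ | $1.4\times10^{-4}$ |

## References

- J. F. Blinn. 1997. Floating-point tricks. *IEEE Computer Graphics and Applications* 17(4), 80–84.
- J. W. Cannon, W. J. Floyd and W. R. Parry. 1996. Introductory notes on Richard Thompson's groups. *L'Enseignement Mathématique* 42, 215–256.
- M. Day. 2023. Generalising the Fast Reciprocal Square Root Algorithm. arXiv:2307.15600.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- J. Kadlec. 2010. Online note on the fast inverse square root, as reported in Day [2023].
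- C. Lomont. 2003. Fast inverse square root. Technical report.
- J. N. Mitchell. 1962. Computer multiplication and division using binary logarithms. *IRE Transactions on Electronic Computers* EC-11, 512–517.
- L. V. Moroz, V. V. Samotyy and O. Y. Horyachyy. 2021. Modified fast inverse square root and square root approximation algorithms: the method of switching magic constants. *Computation* 9(2), 21.
- Pizer. 2008. Online note on the fast inverse square root, as reported in Day [2023].
- C. J. Walczyk, L. V. Moroz and J. L. Cieśliński. 2021. Improving the accuracy of the fast inverse square root by modifying Newton–Raphson corrections. *Entropy* 23(1), 86.

## Appendix A: Comparing minimax errors

Let $1<\rho_1<\rho_2$ and $\delta_i=1-1/\rho_i$. We show that
$$\epsilon_n(\rho_1)\le(\rho_2/\rho_1)^{1/b}\,(\delta_1/\delta_2)^{n+1}\,\epsilon_n(\rho_2).$$
We use the classical levelled error of de la Vallée Poussin. Put $f(z)=z^{-1/b}$. For distinct nodes $z_0,\dots,z_{n+1}$ in the approximation interval, let
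$$\pi_i=\prod_{j\ne i}(z_i-z_j)^{-1},\qquad Q=\frac{\big|\sum_i\pi_if(z_i)\big|}{\sum_i|\pi_i|f(z_i)}.$$
Since $\sum_i\pi_ip(z_i)=0$ when $\deg p\le n$, the number $Q$ is at most the minimax error. Equality holds at the equioscillation points.

Write these points for $[1/\rho_1,1]$ as $1-\delta_1u_i$, and move them to $1-\delta_2u_i\in[1/\rho_2,1]$. The numerator of $Q$ is the magnitude of a divided difference. By the Hermite–Genocchi formula it does not decrease, because $f^{(n+1)}$ has constant sign and decreasing magnitude. Each $|\pi_i|$ is multiplied by $(\delta_1/\delta_2)^{n+1}$, and each $f(z_i)$ by at most $(\rho_2/\rho_1)^{1/b}$. The inequality follows.

For the FRSR, with $\rho_1=\rho_*$ and $\rho_2=\frac98$, we have $(\rho_2/\rho_1)^{1/2}<1.04$ and $\delta_1/\delta_2<0.352$.

## Appendix B: Extrema of the standard approximation

Statements (i) and (ii) are essentially in Day [2023, Section 4.3]. We prove the exact forms needed here.

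Let $\eta$ have period $1$, with $\eta(\theta)=\ln(1+\theta)-\theta\ln2$ on $[0,1]$. On that interval $\eta$ is strictly concave, vanishes at both ends, and satisfies $|\eta''|\le1$. Its maximum is $\eta_{\max}=0.05966\ldots$, at $\theta=1/\ln2-1$.

Assume $a<b$. For (1), with $X=L(x)$ and $Y=L(y)$,
$$\ln z-c\ln2=H:=a\eta(X)+b\eta(Y),\qquad aX+bY=c.$$
Let $t$ be the fractional part of $c$. By coprimality, a pair $(\theta,\theta')$ occurs as the fractional parts of $(X,Y)$ exactly when $a\theta+b\theta'\equiv t\pmod1$. The derivative of $H$ jumps upward where $X$ or $Y$ is an integer, and $H$ is strictly concave between such points.

**(i) Every global minimum has $Y\in\mathbb Z$.** Otherwise $X\in\mathbb Z$ and $H=b\eta(Y)>0$. If $t=0$, this exceeds the attained value $0$. If $t>0$, the fractional part of $Y$ lies in $[t/b,\,1-(1-t)/b]$, and strict concavity gives
$$b\eta(Y)\ge\min\Big(b\eta\big(\tfrac tb\big),\,b\eta\big(1-\tfrac{1-t}b\big)\Big)>\min\Big(a\eta\big(\tfrac ta\big),\,a\eta\big(1-\tfrac{1-t}a\big)\Big).$$
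Both values on the right are attained by $H$, a contradiction.

**(ii) At the global maxima, $m(y)$ takes at most two values. They lie in $(1,2)$ and, if distinct, have ratio $2^{1/\gamma}$.** A maximum cannot lie at an upward jump of the derivative. So it has $\eta'(X)=\eta'(Y)$, and $X,Y$ share a fractional part $\theta\ne0$. The possible common fractional parts are spaced $1/\gamma$ apart, and there $H=\gamma\eta(\theta)$. By strict concavity, at most two of them maximise $H$, and these are adjacent. Since $m(y)=1+\theta$, the equation $\eta(\theta)=\eta(\theta+1/\gamma)$ gives the stated ratio. For $(a,b)=(1,2)$ and $t=\frac12$, the candidates are $\frac16,\frac12,\frac56$, and only $\theta=\frac12$ is maximal.

**(iii) $\ln\rho_D>0.0596\gamma-0.161$.** Some possible common fractional part lies within $1/(2\gamma)$ of the maximum point of $\eta$. Hence
$$\max H\ge\gamma\eta_{\max}-\frac1{8\gamma}.$$
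The attained values in (i), with the tangents to $\eta$ at $0$ and $1$, give
$$\min H\le\min\big(t(1-\ln2),\ (1-t)(\ln2-\tfrac12)\big)<0.119.$$
Subtracting and using $\gamma\ge3$ proves the bound.

## Appendix C: FRSR chains with one multiplication and large weight

Let $(a,b)=(1,2)$, $k=1$ and $|\nu_1|\ge\frac32$. Then $|\sigma_1|\le\frac13$, and
$$L(y)=-\tfrac12L(x)+\sigma_1D+\text{constant},\qquad D=L(\lambda_1v_0)-L(v_0).$$
We may assume $1\le\lambda_1<2$. The function $D$ is unchanged when $v_0$ doubles. On $[1,2]$ it is piecewise linear, with value $\lambda_1-1$ at both ends and $2-2/\lambda_1$ at its only possible corner. Its oscillation is therefore
$$3-\lambda_1-2/\lambda_1\le3-2\sqrt2.$$

Put $e=(3-2\sqrt2)/3$, and choose $x$ with $y(x)=1$. Then $L(y(2x))\ge-\frac12-e$, so
$$\rho\ge\frac{z(2x)}{z(x)}\ge\frac12\Big(\frac32-e\Big)^2>1.0408>\rho_*.$$
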